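# A Short Proof of the Wavelet-Denoising Error Formula for Self-Similar α-Stable Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pad, Alishahi, and Unser computed the mean-square error per unit time of the best coefficient-wise wavelet denoiser for a self-similar symmetric-α-stable (SαS) process in white Gaussian noise. They showed that it increases with the α-(pseudo)norm of a fractional integral of the mother wavelet. We give a short proof under the same assumptions: the process has order $\gamma\ge1$, and the wavelets are orthonormal, decay with an exponent larger than $\gamma+1/\alpha$, and have enough vanishing moments. The original proof passes through a Parseval identity for the average energy of functions of polynomial growth. We replace it by one boundary estimate, which gives both the value of the error and its optimality. The required facts about scalar estimation are proved directly. As by-products, we recover the Parseval identity and confirm the authors' conjecture on the scalar minimum mean-square error (MMSE) of weak signals.**

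***Index Terms*— Self-similar processes, α-stable random variables, wavelet shrinkage, MMSE estimation, orthogonality principle.**

## I. Introduction

Fractional integration of white noise is the standard way of generating a self-similar signal. Gaussian noise produces fractional Brownian motion [2], while α-stable noise with $\alpha<2$ produces heavy-tailed processes that serve as models of sparse signals [3]–[5]. The wavelet coefficients of these processes obey simple scaling laws [6], [7]. It is therefore natural to denoise them by wavelet shrinkage [8], [9], and to ask which wavelet does it best.

Pad, Alishahi, and Unser answered this question in [1, Section VI]. Their main result expresses the mean of the averaged estimation error (MAEE) of the optimal coefficient-wise denoiser as a sum of scalar errors over the scales. The wavelet enters only through the α-(pseudo)norm of its fractional integral, and the sum is monotone in this number.

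The only proof that we know of is the original one, which rests on four appendices [1, (64)–(128)]. Its central tool is a Parseval identity for the average energy of a function of polynomial growth. To use this tool, one needs a pathwise bound on the error and an exchange of a limit with an expectation, both of which are left implicit in [1]. The scalar analysis combines a long hard-thresholding computation with two results of Wu and Verdú, on the MMSE dimension [10] and on the concavity of the MMSE [11].

Our starting point is that the optimal error $e$ has a bounded second moment, although the signal grows and may have infinite variance. We therefore take expectations first, and correlate $e$ with the error $f$ of another coefficient-wise denoiser. By the orthogonality principle, the correlation over $[-T,T]$ is a sum of scalar MMSEs plus a boundary term. The choice $f=e$ then gives the formula, and the inequality $f^2\ge2fe-e^2$ gives optimality. Neither the average-energy identity nor the results of [10], [11] are needed. The other analytic steps reduce to a kernel bound, two applications of Fatou's lemma, and a pointwise inequality for soft thresholding.

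Several ingredients are borrowed. The model, the computation of the coefficient distributions, and the use of stability to prove monotonicity come from [1]. Our auxiliary statements are also versions of statements in [1], but all of them are proved here. Estimating the noise in place of the signal is a known device [12, Section II-C], and so is comparison by side information [12, Section V-B]. The thresholding inequality is of the type introduced by Donoho and Johnstone [8], [9]. Bounds on wavelet summation kernels are classical [13], [14, Chapter 9].

Sections II and III describe the model and the estimation problem. Section IV deals with wavelet expansions and Section V with scalar estimation. The main result is stated and proved in Section VI, and the auxiliary proofs are in the appendices.

## II. Notations and Preliminaries

### A. Notations

Functions and processes are real-valued and measurable. We write $\langle f,g\rangle=\int fg$ and $\|f\|_\alpha=(\int|f|^\alpha)^{1/\alpha}$. For a random variable $X$, we set $\|X\|_\Omega=\mathbb E[X^2]^{1/2}$. The symbol $u_+^c$ means $u^c$ if $u>0$ and $0$ otherwise. The letter $C$ denotes constants that depend only on fixed data, such as the model, the basis, and the estimator under study.

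For $0<\alpha\le2$, an SαS variable of *scale* $b$ has the characteristic function $\exp(-|b\omega|^\alpha)$. We use the following classical facts about an SαS variable $X$ of scale 1 [3], [15]. Its density is bounded, continuous, and positive. Its moments $\mathbb E|X|^q$ are finite for $0<q<\alpha$. If $\alpha<2$, then $x^\alpha\,\mathbb P(|X|>x)$ has a finite positive limit as $x\to\infty$.

### B. Self-Similar SαS Processes

Fix $0<\alpha\le2$, $\gamma\ge1$, and $a>0$, and let $H=\gamma-1+1/\alpha$. Define

$$K(x,t)=\frac{(t-x)_+^{\gamma-1}}{\Gamma(\gamma)}-\sum_{k=0}^{m}\frac{t^k}{k!}\,\frac{(-x)_+^{\gamma-1-k}}{\Gamma(\gamma-k)},\qquad \mathrm D^{-\gamma*}\{\theta\}(x)=\int_{\mathbb R}K(x,t)\theta(t)\,\mathrm dt, \tag{1}$$

where $m=\lfloor H\rfloor$. If $\gamma$ is an integer, the terms with $k\ge\gamma$ vanish and we take $m=\gamma-1$.

The self-similar SαS process of order $\gamma$ is $s(t)=\langle w,K(\cdot,t)\rangle$, where $w$ is SαS white noise of dispersion $a^\alpha$. We allow every pair $(\alpha,\gamma)$ as above for which this process exists, meaning that $K(\cdot,t)\in L_\alpha$. We use only the two standard properties with which the model is set up in [1, Section II-B].

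**(P1)** For each $n>H$, almost every path satisfies $\sup_x|s(x)|(1+|x|)^{-n}<\infty$ (see [15, Chapter 9], [16]).

**(P2)** If $|\theta(x)|\le C(1+|x|)^{-\eta}$ with $\eta>H+1$, then $\langle s,\theta\rangle$ is SαS with the finite scale $a\|\mathrm D^{-\gamma*}\theta\|_\alpha$ (see [3, Chapter 11], [4, Chapter 7]).

When a window of nonzero mean moves away from the origin, this scale diverges.

*Lemma 1: Let $\theta$ be as in (P2), with $\int\theta\ne0$. Then $\|\mathrm D^{-\gamma*}\{\theta(\cdot-r)\}\|_\alpha\to\infty$ as $|r|\to\infty$.*

See Appendix A for the proof.

## III. Problem Formulation

Let $\varphi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis, with

$$|\varphi(x)|,\ |\psi(x)|\le A(1+|x|)^{-\eta} \tag{2}$$

for some $\eta>1$. Like every integrable father wavelet, $\varphi$ satisfies $|\int\varphi|=1$ [14, Chapter 5].

Fix a coarsest level $i_0\in\mathbb Z$. The functions $\varphi_{i_0j}=2^{i_0/2}\varphi(2^{i_0}\cdot-j)$ and $\psi_{ij}=2^{i/2}\psi(2^i\cdot-j)$, with $i\ge i_0$ and $j\in\mathbb Z$, form an orthonormal basis of $L_2(\mathbb R)$. We denote the whole basis by $(\psi_\lambda)$. Each index $\lambda$ has a level $i$ and a position $x_\lambda=2^{-i}j$. The set of indices of level $i$ is $\Lambda_i$, with the father wavelets included in $\Lambda_{i_0}$.

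We observe $s+z$, where $z$ is white Gaussian noise of variance $\sigma^2>0$, independent of $s$. The observed coefficients are

$$Y_\lambda=X_\lambda+Z_\lambda,\qquad X_\lambda=\langle s,\psi_\lambda\rangle,\qquad Z_\lambda=\langle z,\psi_\lambda\rangle\sim\mathcal N(0,\sigma^2).$$

A *coefficient-wise estimate* is a process $\check s$ whose wavelet coefficients exist almost surely and satisfy $\langle\check s,\psi_\lambda\rangle=g_\lambda(Y_\lambda)$. The functions $g_\lambda$ are deterministic and otherwise arbitrary. Performance is measured by

$$\mathrm{MAEE}(s,\check s)=\limsup_{T\to\infty}\frac1{2T}\,\mathbb E\int_{-T}^T\big(s(x)-\check s(x)\big)^2\,\mathrm dx. \tag{3}$$

The problem is to find the minimum of (3) over these estimates. The upper limit lets us include estimates for which the limit does not exist.

## IV. Wavelet Expansions of Growing Functions

The decay (2) gives two bounds. For $\lambda\in\Lambda_i$,

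$$|\psi_\lambda(x)|\,|x-x_\lambda|^\eta\le A\,2^{i(1/2-\eta)}. \tag{4}$$

Also, comparing the sum over $j$ with an integral and using $i\ge i_0$, we get

$$\sum_{\lambda\in\Lambda_i:\ |x-x_\lambda|\ge d}|\psi_\lambda(x)|\le C\,2^{i/2}(1+d)^{1-\eta}\qquad(d\ge0). \tag{5}$$

These bounds suffice to expand functions that lie outside $L_2(\mathbb R)$.

*Proposition 1: Assume (2) with $\eta>1$. Let $f$ be locally square-integrable, with $\int|f(x)|(1+|x|)^{-\eta}\,\mathrm dx<\infty$. Then $\sum_\lambda\langle f,\psi_\lambda\rangle\psi_\lambda$ converges to $f$ locally in $L_2$, in any order of summation.*

See Appendix B for the proof.

The average-energy identity plays no role in our proof of the main result. We record it because it follows quickly from the same bounds.

*Proposition 2: Under the assumptions of Proposition 1, the quantities*

$$\frac1{2T}\int_{-T}^Tf(x)^2\,\mathrm dx\qquad\text{and}\qquad\frac1{2T}\sum_{|x_\lambda|\le T}\langle f,\psi_\lambda\rangle^2$$

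*have the same upper limit and the same lower limit in $[0,\infty]$ as $T\to\infty$.*

See Appendix D for the proof. The case $|f(x)|\le B(1+|x|)^n$ with $\eta>n+1$ gives [1, Theorem 1].

## V. MMSE Estimation of an SαS Random Variable

Let $X$ be SαS of scale 1, let $Z\sim\mathcal N(0,\sigma^2)$ be independent of $X$, and let $Y=bX+Z$ with $b\ge0$. For every function $g$,

$$bX-g(Y)=\big(Y-g(Y)\big)-Z.$$

Estimating $bX$ is thus the same problem as estimating the square-integrable variable $Z$, and it is solved by orthogonal projection. The MMSE estimator of $bX$ is the posterior mean $Y-\mathbb E[Z|Y]$. Its error and its risk are

$$\varepsilon=\mathbb E[Z|Y]-Z,\qquad M(b)=\mathbb E[\varepsilon^2]\le\sigma^2.$$

In [1], $M(b)$ is written $\mathrm{MMSE}(b,\sigma)$. Since $\varepsilon$ is orthogonal to all square-integrable functions of $Y$,

$$\mathbb E\big[\varepsilon\,(bX-g(Y))\big]=M(b)\quad\text{whenever }\|bX-g(Y)\|_\Omega<\infty. \tag{6}$$

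*Theorem 1: For $0<\alpha\le2$ and $\sigma>0$, the function $M$ has the following properties.*

1) *It is strictly increasing on $[0,\infty)$.*
2) *$M(b)\to\sigma^2$ as $b\to\infty$.*
3) *$M(b)=o(b^q)$ as $b\to0$, for every $q<\alpha$.*

This is [1, Theorem 2], with strict monotonicity. See Appendix C for the proof.

*Remark 1:* The exponent $\alpha$ in Part 3 is sharp. Let $p_Z$ be the density of $Z$, so that $p_Z(y-x)\ge p_Z(2)$ for $|x|,|y|\le1$. For every $g$, the symmetry of $X$ gives

$$\mathbb E\big[(bX-g(Y))^2\big]\ge p_Z(2)\int_{-1}^1\mathbb E\big[(bX-g(y))^2\mathbf 1_{|bX|\le1}\big]\,\mathrm dy\ge2p_Z(2)\,\mathbb E\big[(bX)^2\mathbf 1_{|bX|\le1}\big].$$

For small $b$, the last expectation is at least a positive constant times $b^\alpha$. This is clear for $\alpha=2$. For $\alpha<2$, bound it below by $\frac14\mathbb P(\frac12<|bX|\le1)$ and use the tail of $X$. Hence $M(b)/b^{\alpha+\delta}\to\infty$ as $b\to0$ for every $\delta>0$, which is [1, Conjecture 1]. We do not need this fact below.

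## VI. MAEE of the Optimal Coefficient-Wise Denoiser

Let $\widehat X_\lambda=Y_\lambda-\mathbb E[Z_\lambda|Y_\lambda]$ be the MMSE estimate of $X_\lambda$. The following theorem is the main result of [1], whose formulas (54) and (56) are (7) and (8) below. We state the vanishing-moment hypothesis in the form in which [1] uses it: $\psi$ annihilates the polynomial part of $K$.

*Theorem 2: Let $s$ be the process of Section II-B, of order $\gamma\ge1$. Assume that (2) holds with $\eta>\gamma+1/\alpha$ and that $\int t^k\psi(t)\,\mathrm dt=0$ for $0\le k\le m$. Set*

$$b_i=2^{i(\frac12-\frac1\alpha-\gamma)}\,a\,\|\mathrm D^{-\gamma*}\psi\|_\alpha .$$

1) *Almost surely, $\hat s=\sum_\lambda\widehat X_\lambda\psi_\lambda$ converges locally in $L_2$. It is a coefficient-wise estimate for which (3) is a true limit, equal to*

$$\mathcal E_{i_0}=2^{i_0}\sigma^2+\sum_{i\ge i_0}2^iM(b_i)<\infty. \tag{7}$$

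2) *Every coefficient-wise estimate $\check s$ satisfies $\mathrm{MAEE}(s,\check s)\ge\mathcal E_{i_0}$.*

3) *As $i_0\to-\infty$, $\mathcal E_{i_0}$ decreases to*

$$\mathcal E=\sum_{i\in\mathbb Z}2^iM(b_i). \tag{8}$$

*Both (7) and (8) are strictly increasing functions of $\|\mathrm D^{-\gamma*}\psi\|_\alpha$. In particular, the ranking of the wavelets does not depend on $a$ or $\sigma$.*

*Proof:* Put $\varepsilon_\lambda=X_\lambda-\widehat X_\lambda$, and note that $\eta>H+1\ge3/2$.

*Step 1: The errors of the coefficients.* The moment condition removes the sum in (1), so a change of variable gives

$$\mathrm D^{-\gamma*}\{\psi_{ij}\}(x)=2^{i(1/2-\gamma)}\,\mathrm D^{-\gamma*}\{\psi\}(2^ix-j).$$

By (P2), the coefficient of $\psi_{ij}$ has scale $b_i$, so its mean-square error is $M(b_i)$. By Lemma 1 and Part 2 of Theorem 1, the mean-square error for $\varphi_{i_0j}$ tends to $\sigma^2$ as $|j|\to\infty$.

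We have $b_i=b_0\,2^{-i(H+1/2)}$ and $\alpha(H+\frac12)>1$. Part 3 of Theorem 1, with $q$ close to $\alpha$, therefore shows that $2^iM(b_i)$ decays geometrically as $i\to\infty$. In particular, (7) is finite. The number of integers $j$ with $|2^{-i}j|\le T$ is within 1 of $2^{i+1}T$, so

$$\lim_{T\to\infty}\frac1{2T}\sum_{|x_\lambda|\le T}\mathbb E[\varepsilon_\lambda^2]=\mathcal E_{i_0}. \tag{9}$$

The geometric decay also gives $\sum_{i\ge i_0}2^{i/2}M(b_i)^{1/2}<\infty$. Summing (5) over the levels, we obtain

$$\sum_{|x-x_\lambda|\ge d}\|\varepsilon_\lambda\|_\Omega\,|\psi_\lambda(x)|\le C(1+d)^{1-\eta}\qquad(d\ge0). \tag{10}$$

*Step 2: The error process.* By (10) with $d=0$, the sum $\sum_\lambda|\varepsilon_\lambda\psi_\lambda(x)|$ has a second moment that is bounded in $x$. Almost surely, it is thus locally square-integrable, and integrable against the modulus of every basis function. By dominated convergence,

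$$e=\sum_\lambda\varepsilon_\lambda\psi_\lambda$$

converges locally in $L_2$ and has the coefficients $\varepsilon_\lambda$. Moreover, $\|e(x)\|_\Omega$ is bounded.

By (P1), Proposition 1 applies to almost every path of $s$. The series defining $\hat s$ therefore converges to $s-e$, whose coefficients are the $\widehat X_\lambda$.

*Step 3: The boundary estimate.* Let $\check s$ be any coefficient-wise estimate with finite MAEE, and let $f=s-\check s$. We claim that

$$\lim_{T\to\infty}\frac1{2T}\,\mathbb E\int_{-T}^Tf(x)e(x)\,\mathrm dx=\mathcal E_{i_0}. \tag{11}$$

Put $F(x)=\|f(x)\|_\Omega$ and let $T\ge1$. By assumption, $\int_{-T}^TF^2\le CT$. Hence $\int_{-T}^TF\le CT$, and summation over dyadic intervals gives

$$\int_{\mathbb R}F(x)(1+|x|)^{-\eta}\,\mathrm dx<\infty. \tag{12}$$

By Minkowski's inequality, $\langle f,\psi_\lambda\rangle=X_\lambda-g_\lambda(Y_\lambda)$ then has a finite second moment. Fubini's theorem and (6) give

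$$\int_{\mathbb R}\mathbb E[\varepsilon_\lambda f(x)]\,\psi_\lambda(x)\,\mathrm dx=\mathbb E[\varepsilon_\lambda^2].$$

Let $\chi=\mathbf 1_{[-T,T]}$. We expand $e$ and integrate term by term, as (10) permits, to find that

$$\mathbb E\int_{-T}^Tfe-\sum_{|x_\lambda|\le T}\mathbb E[\varepsilon_\lambda^2]=\sum_\lambda\int_{\mathbb R}\mathbb E[\varepsilon_\lambda f(x)]\,\psi_\lambda(x)\big(\chi(x)-\chi(x_\lambda)\big)\,\mathrm dx. \tag{13}$$

The modulus of the right-hand side is at most $\int F\Delta_T$, where

$$\Delta_T(x)=\sum_{\lambda:\ \chi(x_\lambda)\ne\chi(x)}\|\varepsilon_\lambda\|_\Omega\,|\psi_\lambda(x)|.$$

In this sum, an endpoint of $[-T,T]$ lies between $x$ and $x_\lambda$. So (10) gives

$$\Delta_T(x)\le C\big(1+\big||x|-T\big|\big)^{1-\eta},$$

and $\|\Delta_T\|_2\le C$ because $\eta>3/2$. If $|x|>2T$, the sum has at most $C2^iT$ terms of level $i$, all with $|x-x_\lambda|\ge|x|/2$. In that range, (4) gives

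$$\Delta_T(x)\le CT|x|^{-\eta}\sum_{i\ge i_0}2^{i(3/2-\eta)}\le CT|x|^{-\eta}.$$

By the Cauchy–Schwarz inequality and (12),

$$\int_{\mathbb R}F\Delta_T\le C\Big(\int_{-2T}^{2T}F^2\Big)^{1/2}+CT\int_{|x|>2T}F(x)|x|^{-\eta}\,\mathrm dx=o(T).$$

Together with (9) and (13), this proves (11).

*Step 4: Conclusion.* By Step 2, we may take $f=e$ in (11), which completes Part 1. Part 2 is trivial if the MAEE of $\check s$ is infinite. Otherwise, (11) and $f^2\ge2fe-e^2$ give

$$\mathrm{MAEE}(s,\check s)\ge2\mathcal E_{i_0}-\mathcal E_{i_0}=\mathcal E_{i_0}.$$

For Part 3, observe that

$$\mathcal E_{i_0}-\mathcal E_{i_0-1}=2^{i_0-1}\big(\sigma^2-M(b_{i_0-1})\big)\ge0$$

and that $2^{i_0}\sigma^2\to0$ as $i_0\to-\infty$. Finally, each $M(b_i)$ is strictly increasing in $\|\mathrm D^{-\gamma*}\psi\|_\alpha$ by Part 1 of Theorem 1. ∎

## VII. Summary and Conclusion

We have reproved the MAEE formula of Pad, Alishahi, and Unser for $\gamma\ge1$, under their decay and moment assumptions. The proof includes the convergence of the denoised series, its optimality among coefficient-wise estimates, and the criterion for comparing wavelets. The passage from coefficients to time averages is made by the single identity (13). Its remainder is controlled by second moments of the errors, so this step involves neither the heavy tails nor the growth of the signal, and it allows any dependence among the coefficients.

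## Appendix A
## Proof of Lemma 1

For $r>0$, we have $K(rx,rt)=r^{\gamma-1}K(x,t)$. A change of variable gives

$$\|\mathrm D^{-\gamma*}\{\theta(\cdot\mp r)\}\|_\alpha=r^H\,\Big\|\int_{\mathbb R}K(\cdot,\pm1+t/r)\,\theta(t)\,\mathrm dt\Big\|_\alpha. \tag{14}$$

For fixed $x\ne\pm1$, the function $t\mapsto K(x,t)$ is continuous at $\pm1$ and bounded by a multiple of $(1+|t|)^H$. By dominated convergence, the integral in (14) tends to $K(x,\pm1)\int\theta$ as $r\to\infty$. By Fatou's lemma, the lower limit of its α-(pseudo)norm is at least $|\int\theta|\,\|K(\cdot,\pm1)\|_\alpha$.

This number is positive. Indeed, $K(x,1)>0$ on $(0,1)$, and on $(-1,0)$ the function $K(x,-1)$ is a nontrivial combination of distinct powers of $|x|$. Since $H>0$, (14) tends to infinity. ∎

## Appendix B
## Proof of Proposition 1

By (4), and by (5) with $d=0$,

$$\sum_\lambda|\psi_\lambda(x)\psi_\lambda(y)|\,|x-x_\lambda|^\eta\le C\sum_{i\ge i_0}2^{i(1-\eta)}<\infty.$$

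Adding the same bound with $x$ and $y$ exchanged, we obtain

$$\sum_\lambda|\psi_\lambda(x)\psi_\lambda(y)|\,\big(|x-x_\lambda|+|y-x_\lambda|\big)^\eta\le C. \tag{15}$$

In particular, $\sum_\lambda|\psi_\lambda(x)\psi_\lambda(y)|\le C|x-y|^{-\eta}$.

Fix $T>0$ and let $R\ge2T$. The function $f\mathbf 1_{[-R,R]}$ is square-integrable, so its expansion converges to $f$ in $L_2([-T,T])$, in any order. By (15), every partial sum of the expansion of $f-f\mathbf 1_{[-R,R]}$ is bounded on $[-T,T]$ by

$$C\int_{|y|>R}|f(y)|\,|y|^{-\eta}\,\mathrm dy.$$

This tends to zero as $R\to\infty$. ∎

## Appendix C
## Proof of Theorem 1

1) Let $b'>b$. By stability, we can realize the observation at scale $b'$ as $Y'=Y+X'$, where $X'$ is independent of $(X,Z)$ and SαS of scale $(b'^\alpha-b^\alpha)^{1/\alpha}$. Since $\mathbb E[Z|Y,X']=\mathbb E[Z|Y]$, Pythagoras' theorem gives

$$M(b')-M(b)=\big\|\mathbb E[Z|Y]-\mathbb E[Z|Y']\big\|_\Omega^2\ge0.$$

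The pair $(Y,Y')$ has a positive density on $\mathbb R^2$. Equality would therefore force $\mathbb E[Z|Y]$ to be constant, and hence zero. This is impossible because

$$\mathbb E[Z\sin Y]=\mathbb E[Z\sin Z]\,\mathbb E[\cos bX]=\sigma^2\mathrm e^{-\sigma^2/2}\,\mathrm e^{-b^\alpha}>0.$$

2) Let $p$ be the density of $X$, and set $h_k(u)=\mathbb E[Z^kp(u-Z/b)]$ for $k=0,1,2$. Integrating the conditional variance of $Z$ given $Y/b=u$ yields

$$M(b)=\int_{\mathbb R}\Big(h_2(u)-\frac{h_1(u)^2}{h_0(u)}\Big)\mathrm du.$$

As $b\to\infty$, dominated convergence gives $h_k(u)\to p(u)\,\mathbb E[Z^k]$. The integrand is nonnegative and tends to $\sigma^2p(u)$. Fatou's lemma gives $\liminf M(b)\ge\sigma^2$, and we already know that $M\le\sigma^2$.

3) Let $S_t(y)=\mathrm{sgn}(y)(|y|-t)_+$ be the soft threshold. If $|z|\le t$, then $S_t(x+z)$ lies between $0$ and $x$, and within $2t$ of $x$. Since $S_t$ is 1-Lipschitz, it follows that, for all $x$ and $z$,

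$$|S_t(x+z)-x|\le\min(|x|,2t)+(|z|-t)_+.$$

Let $0<q<\alpha$. We have $\min(|x|,2t)^2\le|x|^q(2t)^{2-q}$ and

$$\mathbb E\big[(|Z|-t)_+^2\big]=2\int_0^\infty u^2p_Z(u+t)\,\mathrm du\le\sigma^2\mathrm e^{-t^2/(2\sigma^2)}.$$

Using $S_t(Y)$ as an estimator of $bX$, we conclude that

$$M(b)\le2(2t)^{2-q}\,b^q\,\mathbb E|X|^q+2\sigma^2\mathrm e^{-t^2/(2\sigma^2)}.$$

The choice $t=2\sigma\sqrt{\log(1/b)}$ gives $M(b)=O(b^q\log(1/b))$ as $b\to0$. The claim follows because $q$ can be taken arbitrarily close to $\alpha$. ∎

## Appendix D
## Proof of Proposition 2

As in [1, Appendix B], we compare truncations at two nearby radii. Write $c_\lambda=\langle f,\psi_\lambda\rangle$ and

$$U(T)^2=\int_{-T}^Tf^2,\qquad V(T)^2=\sum_{|x_\lambda|\le T}c_\lambda^2,\qquad \tau(T)=\int_{\mathbb R}\frac{|f(y)|}{\max(T,|y|)^\eta}\,\mathrm dy.$$

By dominated convergence, $\tau(T)\to0$. Fix $\rho>1$, on which the constants may depend, and let $T\ge1$.

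If $\lambda\in\Lambda_i$ and $|x_\lambda|\le T$, then (4) shows that the region $|y|>\rho T$ contributes at most $C2^{i(1/2-\eta)}\tau(T)$ to $c_\lambda$ in modulus. There are at most $C2^iT$ such indices. Applying Bessel's inequality to $f\mathbf 1_{[-\rho T,\rho T]}$, we get

$$V(T)\le U(\rho T)+C\sqrt T\,\tau(T).$$

If $|x|\le T$ and $|x_\lambda|>\rho T$, then

$$|x-x_\lambda|+|y-x_\lambda|\ge\max(|x_\lambda|,|y|)-T\ge(1-1/\rho)\max(T,|y|).$$

Hence (15) gives $\sum_{|x_\lambda|>\rho T}|c_\lambda\psi_\lambda(x)|\le C\tau(T)$ on $[-T,T]$. By Proposition 1 and orthonormality,

$$U(T)\le V(\rho T)+C\sqrt T\,\tau(T).$$

Divide the two bounds by $\sqrt{2T}$, let $T\to\infty$, and then let $\rho\downarrow1$. ∎

## References

[1] P. Pad, K. Alishahi, and M. Unser, "Optimized wavelet denoising for self-similar α-stable processes," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, pp. 5529–5543, Sep. 2017.

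[2] B. B. Mandelbrot and J. W. Van Ness, "Fractional Brownian motions, fractional noises and applications," *SIAM Rev.*, vol. 10, no. 4, pp. 422–437, 1968.

[3] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. London, U.K.: Chapman & Hall, 1994.

[4] M. Unser and P. D. Tafti, *An Introduction to Sparse Stochastic Processes*. Cambridge, U.K.: Cambridge Univ. Press, 2014.

[5] A. Amini, J. Fageot, and M. Unser, "Complex-order scale-invariant operators and self-similar processes," arXiv:2206.10688, 2022.

[6] P. Flandrin, "Wavelet analysis and synthesis of fractional Brownian motion," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, pp. 910–917, 1992.

[7] B. Pesquet-Popescu, "Statistical properties of the wavelet decomposition of certain non-Gaussian self-similar processes," *Signal Process.*, vol. 75, no. 3, pp. 303–322, 1999.

[8] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, no. 3, pp. 425–455, 1994.

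[9] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 613–627, 1995.

[10] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 4857–4879, 2011.

[11] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, pp. 1289–1301, 2012.

[12] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, pp. 2371–2385, 2011. Section numbers refer to arXiv:1004.3332.

[13] S. E. Kelly, M. A. Kon, and L. A. Raphael, "Pointwise convergence of wavelet expansions," *Bull. Amer. Math. Soc.*, vol. 30, no. 1, pp. 87–94, 1994.

[14] I. Daubechies, *Ten Lectures on Wavelets*. Philadelphia, PA, USA: SIAM, 1992.

[15] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge, U.K.: Cambridge Univ. Press, 1999.

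[16] A. Ayache, F. Roueff, and Y. Xiao, "Local and asymptotic properties of linear fractional stable sheets," *C. R. Math.*, vol. 344, no. 6, pp. 389–394, 2007.
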